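\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\pulse}{\texttt{PULSE}}
\newcommand{\repulse}{\texttt{RePULSE}}
\newcommand{\exploit}{\texttt{Exploit}}

\title{PULSE: Cost Growth Determines the Minimax Regret\\ of Controlling an Unknown Linear System}
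\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of an unknown stable linear system under adversarial disturbances and adversarial convex costs. The best known regret is $\tilde O(T^{2/3})$, or $\tilde O(\sqrt T)$ under strong convexity, and it has been asked whether $\sqrt T$ is possible with convexity alone. We show that the answer depends on how fast the costs grow at infinity. For globally Lipschitz costs and $m$ inputs, a deterministic controller that explores with only $m$ large impulses has regret $O(m^{3/4}\sqrt{T\log T})$, whatever the dimensions of the state and output. If the costs are also locally strongly convex in the input, the regret falls to $\tilde O(mT^{1/3})$ plus a term polylogarithmic in $T$. Both rates are optimal in $m$ and $T$ up to logarithms. More generally, we determine the minimax regret up to logarithms for every growth exponent $p\ge1$, against both oblivious and adaptive adversaries. With convexity alone, $\tilde O(\sqrt T)$ regret is attainable if and only if $p=1$.
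\end{abstract}

\section{Introduction}

A controller is often deployed on a plant that has not been identified, under disturbances that follow no statistical model, and with objectives that change over time. Nonstochastic control \cite{ABHKS,HKS} models this situation. The plant is linear, an adversary chooses the disturbances and the convex costs, and the controller is compared with the best linear policy in hindsight.

When the plant is known, the regret is $\tilde O(\sqrt T)$ \cite{ABHKS}. When it is unknown, the best general bound is $\tilde O(T^{2/3})$ \cite{HKS,SSH}. The rate $\sqrt T$ has been recovered by assuming either strongly convex costs \cite{Sim} or stochastic disturbances \cite{PH,CCKa,CCKb}. Cassel, Cohen and Koren \cite{CCKa}, who work with Lipschitz convex costs, leave open whether it can be reached with neither assumption. Because $\sqrt T$ is unavoidable for the linear quadratic regulator (LQR) \cite{SF,CCK20}, it is also the customary target for an unknown plant. We address both points through one question:

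\begin{quote}
\textit{For which convex costs can an unknown linear system under adversarial disturbances be controlled with $\sqrt T$ regret, or with less, and what is the optimal regret in general?}
\end{quote}

The analyses of \cite{HKS,SSH,Sim} explore with small random inputs over many rounds, so they see the cost only on a bounded set. The behavior of the cost outside that set matters. Suppose that it grows like $\|\cdot\|^p$. Reaching accuracy $\eps$ with unit inputs costs about $\eps^{-2}$, whereas one impulse of size $1/\eps$ costs about $\eps^{-p}$. The impulse is cheaper whenever $p<2$. Our main result is that this simple form of exploration is optimal, including its dependence on the number of inputs. Table~\ref{tab} gives the rates.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Costs & Earlier rate in $T$ & Lipschitz ($p=1$) & Growth $p$\\
\midrule
Convex & $T^{2/3}$ \cite{HKS,SSH} & $m^{3/4}\sqrt T$ & $m^{\frac{p+2}{2p+2}}\,T^{\frac{p}{p+1}}$\\[3pt]
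Locally strongly convex & $\sqrt T$ \cite{Sim} & $m\,T^{1/3}$ & $m\,T^{\frac{p}{p+2}}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for large $T$, up to logarithms. Against oblivious adversaries, replace $p$ by $\min\{p,2\}$. The result of \cite{Sim} is stated for smooth, globally strongly convex costs.}
\label{tab}
\end{table}

\noindent\textbf{Challenges.} Most of the difficulty lies in showing that no other way of exploring does better.

\paragraph{(i) Information is not proportional to energy.} The LQR lower bounds control information by the squared size of the exploratory inputs, which is also what the controller pays. For $p<2$ one large input buys a great deal of energy cheaply, yet it can reveal only one linear function of an unknown vector. A bound that is sharp in $m$ must capture this saturation for adaptively chosen inputs and bounded noise.

\paragraph{(ii) Small inputs can be free.} A convex cost may be flat near the optimal input. Under independent noise the controller can then explore almost for free. For $p>1$ the hard disturbance must hide these small inputs while remaining bounded.

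\vspace{.1in}\noindent\textbf{Contributions.}

\noindent(a)~\textit{Algorithmic.} We give a deterministic controller, \pulse{}, that attains the rates in Table~\ref{tab} (Theorem~\ref{thm:upper}). It allows partial observation and adaptive disturbances, and it needs neither controllability nor smooth costs. This answers the question of \cite{CCKa} affirmatively for Lipschitz costs.

\noindent(b)~\textit{Below $\sqrt T$.} For locally strongly convex costs with $p<2$, the regret is polynomially smaller than the LQR rate, although the disturbances are adversarial.

\noindent(c)~\textit{Lower bounds.} We prove bounds that match in both $m$ and $T$ up to logarithms (Theorem~\ref{thm:lower}). They hold for a fully observed plant and one known cost. They show that the answer to the question of \cite{CCKa} becomes negative for every $p>1$.

\noindent(d)~\textit{The value of randomization.} Randomized controllers beat deterministic ones by a power of $T$ exactly when $p>2$ and the adversary is oblivious (Corollary~\ref{cor}).

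\section{Model and Preliminaries}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A signal $z=(z_t)_{t\le T}$ vanishes for $t\le0$, and $\|z\|_1=\sum_t\|z_t\|$. A filter $F=(F_k)_{k\ge0}$ acts by $(Fz)_t=\sum_kF_kz_{t-k}$, and $\|F\|_1=\sum_k\|F_k\|$. Products of filters are compositions. By Young's inequality, $F$ multiplies the $\ell_r$ norm of a signal by at most $\|F\|_1$, for every $r\in[1,\infty]$. Fix $\kappa\ge1$, $\rho\in(0,1)$ and $T\ge2$.

\begin{definition}
The \textbf{plant} maps inputs $u_t\in\R^m$ to outputs $y_t\in\R^d$ by
\[
y=n+Gu,\qquad G_0=0,\qquad \|G_k\|\le\kappa\rho^k,\qquad \|n_t\|\le1 .
\]
The filter $G$ and the disturbance $n$ are unknown. In round $t$ the controller sees $y_t$, chooses any $u_t\in\R^m$, pays $c_t(y_t,u_t)$, and is then shown $c_t$. The filter $G$ is fixed in advance. An \textbf{oblivious} adversary also fixes all pairs $(n_t,c_t)$ in advance, possibly at random. An \textbf{adaptive} adversary may let $(n_t,c_t)$ depend on $u_1,\dots,u_{t-1}$.
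\end{definition}

This is the input--output model of \cite{SSH}. After rescaling, it covers every stable system $x_{t+1}=Ax_t+Bu_t+w_t$, $y_t=C_0x_t+w'_t$ with bounded $w_t,w'_t$, in any state dimension. Here $G_k=C_0A^{k-1}B$, and $n$ is the output under zero input.

\begin{definition}
Fix $p\ge1$, $L>0$ and a function $\alpha:(0,\infty)\to(0,\infty)$. The class $\cC_{p,1}$ of \textbf{costs of growth $p$} consists of the convex $c:\R^{d+m}\to\R$ whose subgradients at each $z$ have norm at most $L(1+\|z\|)^{p-1}$. The class $\cC_{p,2}$ of \textbf{curved costs} consists of those $c\in\cC_{p,1}$ for which $c(y,u)-\frac{\alpha(r)}2\|u\|^2$ is convex on $\{\|(y,u)\|\le r\}$ for every $r>0$.
\end{definition}

Thus $\cC_{1,1}$ is the class of $L$-Lipschitz convex costs. We use $q\in\{1,2\}$ for the second index.

\begin{definition}
For a filter $M$ with $\|M_k\|\le\kappa\rho^k$, put $u^M=Mn$ and $y^M=n+Gu^M$. The \textbf{regret}, evaluated on the realized disturbances and costs, is
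\[
\Reg=\sum_{t=1}^Tc_t(y_t,u_t)-\min_M\sum_{t=1}^Tc_t(y^M_t,u^M_t).
\]
\end{definition}

For suitable $(\kappa,\rho)$, these disturbance-response policies include the usual stabilizing linear controllers \cite{SSH}. For example, when $y_t=x_t$, the feedback $u_t=Kx_t$ corresponds to $M_0=K$ and $M_k=K(A+BK)^{k-1}BK$.

Adding a constant to $c_t$ does not change the regret, so in the upper bounds we assume $c_t(0)=0$. The letter $C$ denotes constants that depend only on $\kappa,\rho,L,p,\alpha$, and never on $m$, $d$ or $T$. All our rates have the form
\[
R_{p,q}=T\cdot\min\Big\{1,\frac{m^{1+p/2}}{T}\Big\}^{\frac q{p+q}},
\]
which gives the entries of Table~\ref{tab} when $T\ge m^{1+p/2}$.

\section{Algorithms and Regret Guarantees}

\subsection{The \pulse{} Algorithm}

The controller uses the constants
\[
\lambda=\sqrt\rho,\quad S=\frac\kappa{1-\lambda},\quad D=S+2S^3,\quad U=\frac{3D}{\sqrt{1-\rho}},\quad Z=3+(S+1)U,\quad L_Z=L(1+Z)^{p-1}.
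\]
Note that $U\ge9S\ge9$. Let $H\le C\log T$ be the least integer with $\lambda^H\le1/(3ST^2)$. Then
\begin{equation}\label{eq:tail}
\sum_{k>H}\|G_k\|\le S\lambda^H\le\frac1{3T^2}.
\end{equation}
Put $\Gamma=(1+S)L_Z$. Let $(\mu,a)=(0,\sqrt{T/(mH)})$ if $q=1$ and $(\mu,a)=(\alpha(Z),1)$ if $q=2$, and put $\beta=\mu/(2\Gamma^2)$. Policies are parametrized by $\cX=\{X\in\R^{m\times d(H+1)}:\|X\|\le D\}$. In the updates, matrices of this shape are treated as vectors.

\pulse{} (Algorithm~\ref{alg:pulse}) has two phases.
\begin{enumerate}
\item \textbf{Exploration.} It applies one impulse of size $\gamma$ to each input and reads $G$ off the responses.
\item \textbf{Exploitation.} It reconstructs the disturbances from the estimate $\hat G$ and learns a policy online (Algorithm~\ref{alg:exploit}). The modeled effect of an input is known after $H$ rounds, so $H+1$ learners take turns. They run gradient descent if $q=1$ and Online Newton Step \cite{HAK} if $q=2$.
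\end{enumerate}

\begin{algorithm}[h]
\caption{\pulse}\label{alg:pulse}
\textbf{Initialize:} $\eps=(m^{1+p/2}H^p/T)^{1/(p+q)}$, \ $\gamma=3H\sqrt m/\eps$, \ $s_i=(i-1)H+1$, \ $t_0=mH+1$
\begin{algorithmic}[1]
\STATE If $\eps>1/U$, play $0$ in every round and stop.
\STATE For $t\le t_0$, play $u_t=\gamma e_i$ if $t=s_i$ with $1\le i\le m$, and $u_t=0$ otherwise.
\FOR{$k=1,\dots,H$}
\STATE $Y_k\gets\gamma^{-1}[\,y_{s_1+k}\ \cdots\ y_{s_m+k}\,]$
\STATE $\hat G_k\gets Y_k$ with its singular values clipped at $\kappa\rho^k$
\ENDFOR
\STATE Set all other $\hat G_k$ to $0$ and run \exploit$(\hat G,t_0)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\exploit$(\hat G,t_0)$}\label{alg:exploit}
\textbf{Initialize:} $X^j=0$ and $V^j=aI$ for $j=0,\dots,H$; \ $\hat n_t=0$ and $u^\circ_t=0$ for $t\le t_0$
\begin{algorithmic}[1]
\FOR{$t=t_0+1,\dots,T$}
\STATE $\hat n_t\gets y_t-(\hat Gu^\circ)_t$. If $\|\hat n_t\|>3$, play $0$ in all remaining rounds and stop.
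\STATE $\psi_t\gets(\lambda^k\hat n_{t-k})_{k=0}^H$, \ $j\gets t\bmod(H+1)$, \ $s\gets t-H-1$
\IF{$s>t_0$}
\STATE $g_s\gets g^u_s+\sum_{k=1}^H\hat G_k^\top g^y_{s+k}$, \ $\nabla_s\gets\mathrm{vec}(g_s\psi_s^\top)$, \ $V^j\gets V^j+\beta\nabla_s\nabla_s^\top$
\STATE $X^j\gets$ the projection of $X^j-(V^j)^{-1}\nabla_s$ onto $\cX$ in the norm $\|\cdot\|_{V^j}$
\ENDIF
\STATE Play $u_t=u_t^\circ=X^j\psi_t$ and record a subgradient $(g^y_t,g^u_t)\in\partial c_t(y_t,u_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p\ge1$ and $q\in\{1,2\}$. For every plant, every disturbance sequence and all costs $c_t\in\cC_{p,q}$, \pulse{} satisfies
\[
\Reg\le C\,R_{p,q}\,(\log T)^{\frac{pq}{p+q}}+\mathbf 1\{q=2\}\,C\,md\log^3T .
\]
In particular, Lipschitz convex costs give $\Reg\le Cm^{3/4}\sqrt{T\log T}$, and Lipschitz curved costs give $\Reg\le CmT^{1/3}\log^{2/3}T+Cmd\log^3T$.
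\end{theorem}

The bound holds for every realized sequence, so it covers adaptive adversaries.

\subsection{Regret Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\kappa\rho\ge2$, $L\ge p+3$, $\alpha(r)\le(1+r)^{-3}$ and $d\ge2$. There are $c>0$ and $T_*$, depending only on $p$, such that the following holds for all $m\ge1$ and $T\ge T_*$. For every randomized controller there are a plant and an adversary, using one known cost from $\cC_{p,q}$ in every round, such that:
\begin{enumerate}
\item[(A)] $\E\,\Reg\ge cR_{p,q}$ with an adaptive adversary, for all $p\ge1$ and $q\in\{1,2\}$;
\item[(B)] $\E\,\Reg\ge cR_{p,q}$ with i.i.d.\ disturbances, if $p=q=1$, or if $q=2$ and $p\le2$;
\item[(C)] $\E\,\Reg\ge cR_{p,1}/\log T$ with an oblivious adversary, if $q=1$, $p\le2$ and $d\ge m+2$.
\end{enumerate}
For deterministic controllers, (A) holds with an oblivious adversary.
\end{theorem}

\subsection{\repulse{}: Repeated Pulses for Fast-Growing Costs}\label{sec:repulse}

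For $p>2$ and an oblivious adversary, it is cheaper to average many small random probes, as in \cite{HKS,SSH}. To complete the picture we record a version with the optimal dependence on $m$. Put
\[
\eps=\Big(\frac{m^2H^3\log T}{T}\Big)^{\frac1{2+q}},\qquad N=\Big\lceil\frac{25H^2m\log T}{\eps^2}\Big\rceil,\qquad t_0=mNH+1 .
\]
If $\eps>1/(3U)$, \repulse{} always plays $0$. Otherwise it draws independent uniform signs $\sigma_{ij}$ for $i\le m$ and $j\le N$. It plays $\sigma_{ij}e_i$ at time $s_{ij}=((i-1)N+j-1)H+1$, and $0$ at the other times up to $t_0$. It takes $N^{-1}\sum_j\sigma_{ij}y_{s_{ij}+k}$ as the $i$th column of $Y_k$, and then continues as \pulse{} does.

\begin{theorem}\label{thm:repulse}
For all $p\ge1$ and every oblivious adversary with costs in $\cC_{p,q}$, \repulse{} satisfies
$\E\,\Reg\le CR_{2,q}\log^2T+\mathbf 1\{q=2\}\,Cmd\log^3T$.
\end{theorem}

\begin{corollary}\label{cor}
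Take the parameters of Theorem~\ref{thm:lower}. Assume $d\ge m+2$ if $q=1$, and $2\le d\le T^{1/3}$ if $q=2$. Up to constants and powers of $\log T$, the minimax regret over $\cC_{p,q}$ is
\begin{enumerate}
\item $R_{p,q}$ if the adversary is adaptive or the controller is deterministic;
\item $R_{\min\{p,2\},q}$ if the adversary is oblivious and the controller may randomize.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}--\ref{thm:repulse}, using $\cC_{2,q}\subseteq\cC_{p,q}$ for $p>2$. If the claimed rate equals $T$, the zero input attains it. Otherwise, for $q=2$ the rate is at least $mT^{1/3}\ge md$, which absorbs the additive term.
\end{proof}

\section{Regret Analysis: The Price of Accuracy}

\subsection{Proof Outline and Proof of Theorem~\ref{thm:upper}}

Both bounds rest on one balance. Learning $G$ to accuracy $\eps$ costs about $m^{1+p/2}\eps^{-p}$, and acting on a model with that error costs about $T\eps^q$.

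Call $(\hat G,t_0)$ \emph{$\eps$-accurate} if:
\begin{enumerate}
\item[(i)] $\hat G_k=0$ unless $1\le k\le H$, and $\|\hat G_k\|\le\kappa\rho^k$;
\item[(ii)] $\|G-\hat G\|_1\le\eps$;
\item[(iii)] for each $t>t_0$, the inputs $u_1,\dots,u_{t_0}$ contribute a vector of norm at most $1/T$ to $y_t$.
\end{enumerate}

\begin{proposition}[Exploration]\label{prop:explore}
If $\eps\le1/U$ in \pulse{}, then $t_0\le2T\eps^q<T$, the pair $(\hat G,t_0)$ is $\eps$-accurate, and $\sum_{t\le t_0}c_t(y_t,u_t)\le CT\eps^q$.
\end{proposition}

\begin{proposition}[Exploitation]\label{prop:exploit}
Let $(\hat G,t_0)$ be $\eps$-accurate, with $\eps\le1/U$ and $t_0\ge1$. Put $\cE_1=\sqrt{mHT}$ and $\cE_2=md\log^3T$. For every comparator $M$, \exploit{} satisfies
\[
\sum_{t>t_0}c_t(y_t,u_t)-\sum_{t=1}^Tc_t(y^M_t,u^M_t)\le C\,(t_0+T\eps^q+\cE_q).
\]
\end{proposition}

The proofs are in Appendix~\ref{app:upper}. Quadratic sensitivity to model error under adversarial noise is due to Simchowitz \cite{Sim}, building on \cite{SSH}. We give a short proof that needs only local curvature in the input.

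\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $T\min\{1,\eps\}^q\le R_{p,q}H^{pq/(p+q)}$. Suppose first that $\eps>1/U$. The zero input and every comparator stay in the ball of radius $Z$, where the costs are $L_Z$-Lipschitz. The regret is therefore at most $2ZL_ZT\le CT\min\{1,\eps\}^q$.

If $\eps\le1/U$, the two propositions give $\Reg\le C(T\eps^q+\cE_q)$. For $q=1$ we have $\eps^2\ge\eps^{p+1}\ge mH/T$, so $\cE_1\le T\eps$.
\end{proof}

\subsection{Main Argument: Proof of Theorem~\ref{thm:lower}}

We draw the plant from a prior and bound the average regret. Neither the prior nor the adversary depends on the controller. By conditioning on its random seed, we may assume that the controller is deterministic. In this section $C$ depends only on $p$.

\paragraph{The plant.} Let $0<\eps\le1/32$, to be chosen below, and let $\tau=\eps/\sqrt m$. Draw $\theta$ from $\mathcal N(0,\tau^2I_m)$ conditioned on $\|\theta\|\le2\eps$. The outputs are
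\[
y_{t+1}=(\tfrac12,\ o_t,\ u_t),\qquad o_t=\ip\theta{u_t}+\xi_t,\qquad|\xi_t|\le\tfrac12\qquad(0\le t<T),
\]
with $u_0=0$ and $\xi_0=0$. The third block is present only in case (C), and unused output coordinates are zero. Thus $n_{t+1}=(\frac12,\xi_t,0)$, $\|G_1\|\le2\le\kappa\rho$, and $G_k=0$ for $k>1$. This is a fully observed system with $A=0$. Every constant input $u^*$ with $\|u^*\|\le1$ is a comparator, with $M_0=2u^*e_1^\top$.

For a standard Gaussian $g\in\R^m$ we have $\E\|g\|^4\le3m^2$. H\"older's inequality gives $\E\|g\|\ge\sqrt{m/3}$, and $\E[\|g\|;\|g\|>2\sqrt m]\le\E\|g\|^4/(2\sqrt m)^3\le\frac38\sqrt m$. Subtracting,
\begin{equation}\label{eq:size}
\E\|\theta\|\ge\eps/5 .
\end{equation}

\paragraph{The cost.} Let $c(y_t,u_t)=|o_{t-1}+2|+P_t$, with the penalty
\[
P_t=\begin{cases}
(\|u_t\|^p-1)_+ & q=1,\text{ cases (A) and (B)},\\
(\|u_t\|^p-1)_++\|u_t-u_{t-1}\| & q=1,\text{ case (C)},\\
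\varphi(u_t):=(1+\|u_t\|^2)^{p/2}-1 & q=2.
\end{cases}
\]
This is a fixed convex function of $z=(y_t,u_t)$, with subgradients of norm at most $(p+3)(1+\|z\|)^{p-1}$. At radius $r$, the radial and tangential eigenvalues of $\nabla^2\varphi$ are $p(1+r^2)^{p/2-2}(1+(p-1)r^2)$ and $p(1+r^2)^{p/2-1}$. Both are at least $(1+r)^{-3}$. Hence $c\in\cC_{p,q}$. We also use the elementary bounds
\begin{equation}\label{eq:phi}
\tfrac14\|u\|^2\le\varphi(u)\le2^p\|u\|^2\quad(\|u\|\le1),\qquad\varphi(u)\ge\tfrac14\|u\|^p\quad(\|u\|\ge1).
\end{equation}

\paragraph{The adversaries.} Let $\bar\theta_t=\E[\theta\mid o_1,\dots,o_{t-1}]$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d., independent of $\theta$, with the log-concave density $\cos^2(\pi x/2)$ on $[-1,1]$.
\begin{enumerate}
\item[(A)] Let $W_t=\ip{\theta-\bar\theta_t}{u_t}$, let $Q_t=\lfloor W_t+\frac12\rfloor$, and set $\xi_t=Q_t-W_t$. Then $o_t=\ip{\bar\theta_t}{u_t}+Q_t$ reveals exactly $Q_t$. The posterior is the prior restricted to an intersection of slabs, so the adversary can compute $\bar\theta_t$ from past inputs and outputs.
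\item[(B)] Set $\xi_t=\zeta_t/2$.
\item[(C)] Use the multi-scale walk of Dekel, Ding, Koren and Peres \cite{DDKP}, with bounded increments. Let $\ell=\lfloor\log_2T\rfloor+1$. Let $t^-$ be $t$ minus the largest power of two dividing $t$, and set $\xi_t=\xi_{t^-}+\zeta_t/(2\ell)$. Each $\xi_t$ is a sum of at most $\ell$ increments, so $|\xi_t|\le\frac12$. Given the past, observing $o_t$ is equivalent to observing
\begin{equation}\label{eq:inc}
2\ell(o_t-o_{t^-})=\ip\theta{2\ell(u_t-u_{t^-})}+\zeta_t .
\end{equation}
\end{enumerate}

The proof compares the expected penalty with the mutual information:
\[
\cP=\E\sum_{t=1}^TP_t,\qquad\cI=I(\theta;o_1,\dots,o_{T-1}).
\]
Call a law on $\R^m$ \emph{$\tau$-regular} if its density is $e^{-\|\theta\|^2/(2\tau^2)}$ times a log-concave function. The prior is $\tau$-regular. In each of the three cases, an observation multiplies the density by a log-concave function of $\theta$. Hence every posterior is $\tau$-regular too, however the inputs are chosen. The next lemma, proved in Appendix~\ref{app:info}, therefore applies in every round.

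\begin{lemma}[One measurement]\label{lem:one}
Let $\theta$ have a $\tau$-regular law, let $v\in\R^m$, and put $s=\tau\|v\|$.
\begin{enumerate}
\item[(a)] If $\zeta$ is independent of $\theta$ and distributed as $\zeta_1$, then $I(\theta;\ip\theta v+\zeta)\le5s^r$ for every $r\in[1,2]$.
\item[(b)] If $Q=\lfloor\ip{\theta-\E\theta}v+\frac12\rfloor$, then $I(\theta;Q)\le C_rs^r$ for every $r\ge1$, where $C_r$ depends only on $r$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Information requires penalty]\label{lem:info}
Put $\Lambda=1$ in cases (A) and (B), and $\Lambda=\ell^{p+1}$ in case (C). There is $C_1=C_1(p)$ such that
\[
\cI\le C_1\Lambda\,\tau^p(\cP+T\eps^q).
\]
\end{lemma}

\begin{proof}
By the chain rule, $\cI$ is the expected sum of the informations of the single rounds, each computed under the current posterior.

In cases (A) and (B), Lemma~\ref{lem:one} bounds the term of round $t$ by a constant times $(\tau\|u_t\|)^r$. We choose $r$ according to the size of $u_t$:
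\begin{center}
\begin{tabular}{cccl}
\toprule
$q$ & input & $r$ & upper bound on $(\tau\|u_t\|)^r$\\
\midrule
$1$ & $\|u_t\|\le2$ & $p+1$ & $2^{p+1}\tau^p\eps$\\
$1$ & $\|u_t\|>2$ & $p$ & $2\tau^pP_t$\\
$2$ & $\|u_t\|\le1$ & $\max\{p,2\}$ & $4\tau^pP_t$\\
$2$ & $\|u_t\|>1$ & $p$ & $4\tau^pP_t$\\
\bottomrule
\end{tabular}
\end{center}
Here we used $\tau\le\eps\le1$ and \eqref{eq:phi}. For the pairs $(p,q)$ in case (B), the exponents lie in $[1,2]$, as Lemma~\ref{lem:one}(a) requires. Summing over $t$ proves both cases.

In case (C), \eqref{eq:inc} and Lemma~\ref{lem:one}(a) give $\cI\le5(2\ell\tau)^p\,\E\sum_{t<T}\|u_t-u_{t^-}\|^p$. Let $\bar u_t$ be the projection of $u_t$ onto the unit ball, and let $\eta_t=\|u_t-\bar u_t\|$. Then $\eta_t^p\le(\|u_t\|^p-1)_+$. Since $p\le2$, $\|\bar u_t-\bar u_{t^-}\|\le2$, and projection is nonexpansive,
\[
\|u_t-u_{t^-}\|^p\le3\big(\|\bar u_t-\bar u_{t^-}\|^p+\eta_t^p+\eta_{t^-}^p\big)\le6\sum_{t^-<s\le t}\|u_s-u_{s-1}\|+3\eta_t^p+3\eta_{t^-}^p .
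\]
The intervals $(t^-,t]$ have at most $\ell$ different lengths, and those of equal length are disjoint. So each $s$ lies in at most $\ell$ of them and is the left endpoint of at most $\ell$ of them. It follows that $\sum_t\|u_t-u_{t^-}\|^p\le6\ell\sum_tP_t$, and $\cI\le120\,\ell^{p+1}\tau^p\cP$.
\end{proof}

\begin{lemma}[Low regret requires information]\label{lem:reg}
Put $c_0=2^{-p}/3200$. Then $\E\,\Reg\ge\frac12\cP-16T\eps^q-1$. If $\cI\le c_0m$, then also $\E\,\Reg\ge c_0T\eps^q-1$.
\end{lemma}

\begin{proof}
We have $|o+2|\ge o+2$, with equality along the trajectory of any constant comparator $u^*$ in the unit ball. Let $P^*$ be that comparator's total penalty. The disturbances cancel, and
\begin{equation}\label{eq:path}
\Reg\ge\sum_{t<T}\ip\theta{u_t}+\sum_{t\le T}P_t-\big[(T-1)\ip\theta{u^*}+P^*\big].
\end{equation}
Let $\bar u_t$ again be the projection of $u_t$ onto the unit ball. In every case $\|u_t-\bar u_t\|\le4P_t$. Since $\|\theta\|\le1/16$, we get $\ip\theta{u_t}\ge\ip\theta{\bar u_t}-P_t/4$. In particular the expected regret is infinite if $\cP$ is, so assume $\cP<\infty$. As $u_t$ is a function of $o_1,\dots,o_{t-1}$,
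\begin{equation}\label{eq:round}
\E[\ip\theta{u_t}+P_t]\ge\E[\ip{\bar\theta_t}{\bar u_t}+\tfrac34P_t].
\end{equation}

The prior is centered and satisfies \eqref{eq:subg}. By the Donsker--Varadhan inequality, the relative entropy of the posterior with respect to the prior is at least $\ip x{\bar\theta_t}-\tau^2\|x\|^2/2$ for every $x$. Taking $x=\bar\theta_t/\tau^2$ and averaging gives $\E\|\bar\theta_t\|^2\le2\tau^2\cI$. Hence
\[
b^2:=\max_t\E\|\bar\theta_t\|^2\le\eps^2\min\{4,\ 2\cI/m\}.
\]

For $q=1$ take $u^*=-\theta/\|\theta\|$, so that $P^*\le1$. By \eqref{eq:size}, \eqref{eq:path} and \eqref{eq:round},
\[
\E\,\Reg\ge\tfrac34\cP+(T-1)(\eps/5-b)-1 .
\]
Both claims follow, because $b\le2\eps$ always, and $b\le\eps/10$ when $\cI\le c_0m$.

For $q=2$ take $u^*=-2^{-p-1}\theta$. By \eqref{eq:phi}, the bracket in \eqref{eq:path} is at most $-2^{-p-2}(T-2)\|\theta\|^2\le-2^{-p-3}T\|\theta\|^2$ for $T\ge4$. Also $P_t\ge\|\bar u_t\|^2/4$, so $\ip{\bar\theta_t}{\bar u_t}+P_t/4\ge-4\|\bar\theta_t\|^2$. Using $\E\|\theta\|^2\ge\eps^2/25$,
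\[
\E\,\Reg\ge\tfrac12\cP-4Tb^2+2^{-p}T\eps^2/200 .
\]
Both claims follow, because $4b^2\le16\eps^2$ always, and $4b^2\le2^{-p}\eps^2/400$ when $\cI\le c_0m$.
\end{proof}

\paragraph{Completing the proof.} Choose $\delta=\delta(p)\le1/32$ with $41C_1\delta^2\le c_0$, and set
\[
\eps=\delta\min\Big\{1,\frac{m^{1+p/2}}{\Lambda T}\Big\}^{\frac1{p+q}}.
\]
Then $\Lambda\tau^pT\eps^q=\Lambda T\eps^{p+q}m^{-p/2}\le\delta^2m$. If $\cP>40T\eps^q$, the first part of Lemma~\ref{lem:reg} gives $\E\,\Reg\ge4T\eps^q-1$. Otherwise Lemma~\ref{lem:info} gives $\cI\le41C_1\delta^2m\le c_0m$, and the second part applies. In both cases
\[
\E\,\Reg\ge c_0T\eps^q-1\ge c_0\delta^q\Lambda^{-\frac q{p+q}}R_{p,q}-1 .
\]
The factor $\Lambda^{q/(p+q)}$ equals $1$ in cases (A) and (B), and $\ell$ in case (C). Since $R_{p,q}\ge T^{1/3}$, the term $-1$ is absorbed for $T\ge T_*$. Some value of $\theta$ attains at least the average. Finally, for a deterministic controller and that $\theta$, adversary (A) produces one fixed disturbance sequence, which can be chosen in advance. \qed

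\begin{remark}[Large inputs are necessary]\label{rem:large}
Suppose that a controller always has $\|u_t\|\le u_{\max}$, where $u_{\max}\ge1$. Take $\eps=1/(32u_{\max})$ in case (A). Every $Q_t$ is then $0$, so $\cI=0$, and Lemma~\ref{lem:reg} gives $\E\,\Reg\ge c_0T(32u_{\max})^{-q}-1$. Against an adaptive adversary, bounded inputs thus force linear regret, and $O(\sqrt T)$ regret over $\cC_{1,1}$ requires inputs of size $\Omega(\sqrt T)$.
\end{remark}

\section{Motivating Applications}

\subsection{Following Moving Targets with a Fuel Cost}
Suppose that an unknown actuator must keep the output near a changing convex set $\mathcal K_t$, and that fuel use is proportional to the size of the input. The cost $c_t(y,u)=\mathrm{dist}(y,\mathcal K_t)+\|u\|$ lies in $\cC_{1,1}$. It is neither smooth nor strongly convex, so the earlier guarantee under adversarial disturbances is $\tilde O(T^{2/3})$. Theorem~\ref{thm:upper} gives $O(m^{3/4}\sqrt{T\log T})$, for any number of sensors.

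\subsection{Tracking with Robust Penalties}
Robust penalties are quadratic near zero and linear far away. For any reference signal $r_t$, the cost $c_t(y,u)=\sqrt{1+\|y-r_t\|^2}+\sqrt{1+\|u\|^2}$ lies in $\cC_{1,2}$, with $\alpha(r)=(1+r)^{-3}$. For fixed dimensions the regret is $\tilde O(T^{1/3})$. Near its minimum this cost agrees to second order with an LQR cost, for which $\sqrt T$ is the minimax rate.

\section{Related Works}

\subsection{Nonstochastic Control}
Agarwal et al.\ \cite{ABHKS} obtained $\tilde O(\sqrt T)$ regret for known dynamics, and Xu \cite{Xu} treats general policy classes in that setting. For unknown dynamics, Hazan, Kakade and Singh \cite{HKS} obtained $\tilde O(T^{2/3})$, and Simchowitz, Singh and Hazan \cite{SSH} extended this to partial observation. Simchowitz \cite{Sim} obtained $\tilde O(\sqrt T)$ for smooth, strongly convex costs. Our exploitation analysis uses two ideas from \cite{SSH,Sim}: correcting the comparator for the model error, and paying for the remaining error with a negative term in the online regret. Foster and Simchowitz \cite{FS} reduce quadratic control to online learning with delay. Interleaving learners to handle delay goes back to \cite{WO}.

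\paragraph{\textit{Key Distinction}} These guarantees for unknown dynamics rely on bounded or Gaussian random exploration and an oblivious adversary. They do not improve when the cost grows more slowly.

\subsection{Adaptive Control under Stochastic Noise}
For Lipschitz convex costs and stochastic disturbances, $\tilde O(\sqrt T)$ regret is known for a fixed cost \cite{PH}, stochastic costs \cite{CCKa} and adversarial costs \cite{CCKb}, with polynomial dependence on the state dimension. For LQR, $\Omega(\sqrt T)$ lower bounds appear in \cite{SF,CCK20,ZS}. Liu \cite{Liu} characterizes when structural knowledge of the plant permits smaller LQR regret.

\paragraph{\textit{Key Distinction}} We assume no randomness in the disturbances and no structure in the plant beyond stability. Our rates below $\sqrt T$ come from the shape of the cost.

\subsection{Exploration with Large Inputs}
Chen and Hazan \cite{CH} and Chen et al.\ \cite{CGHM} use large deterministic inputs to find a stabilizing controller under adversarial noise. The regret in \cite{CH} still has a $T^{2/3}$ term. Colin, Hjalmarsson and Bombois \cite{CHB} study the timing of exploration for quadratic costs. Bhuyan, Mukherjee and Wierman \cite{BMW} estimate a quadratic cost under bounded noise with a fixed number of probes whose amplitude is tuned to the horizon. Proposition~\ref{prop:explore} applies the same device to the dynamics.

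\paragraph{\textit{Key Distinction}} Large probes are not new. We determine when they are minimax optimal and which rates they give.

\subsection{Information-Theoretic Lower Bounds}
The multi-scale walk is from \cite{DDKP}. A related $\tilde\Omega(T^{2/3})$ bound for bandit optimization with memory appears in \cite{SSNH}. Bounding mutual information by Fisher information through a log-Sobolev inequality, as in Lemma~\ref{lem:one}(a), is due to Aras et al.\ \cite{ALPC}.

\paragraph{\textit{Key Distinction}} In our instances the cost is known and the actions are unbounded. Keeping every posterior strongly log-concave lets us bound the information in an input of any size, which yields the sharp power of $m$.

\section{Concluding Remarks}
The growth of the cost sets the price of identifying a linear system, and its local curvature sets the price of the remaining error. Together they determine the minimax regret in $m$ and $T$ up to logarithms. Theorem~\ref{thm:upper} relies on unconstrained inputs and on linearity at large amplitudes, so it does not apply under hard actuator limits (see Remark~\ref{rem:large}). We leave open the exact logarithmic factors and the optimal dependence on a very large output dimension for curved costs.

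\appendix

\section{Log-Concavity Basics and Proof of Lemma~\ref{lem:one}}\label{app:info}

Write $\mathrm{Ent}(F)=\E F\log F-\E F\log\E F$. A $\tau$-regular law satisfies the Bakry--\'Emery log-Sobolev inequality, also when it is supported on a convex subset of $\R^m$ \cite{BL}. That is, for Lipschitz $f$,
\begin{equation}\label{eq:lsi}
\mathrm{Ent}(f(\theta)^2)\le2\tau^2\,\E\|\nabla f(\theta)\|^2 .
\end{equation}
By Herbst's argument, for all $x\in\R^m$,
\begin{equation}\label{eq:subg}
\log\E\,e^{\ip x{\theta-\E\theta}}\le\tau^2\|x\|^2/2 .
\end{equation}
So $W=\ip{\theta-\E\theta}v$ satisfies $\E W^2\le s^2$ and $\E|W|^r\le C_rs^r$ for all $r\ge1$.

\paragraph{Part (a).} The density of $\zeta$ is $\chi^2$, where $\chi(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$ is Lipschitz and $\int(\chi')^2=\pi^2/4$. By \eqref{eq:lsi} and Fubini's theorem,
\[
I(\theta;\ip\theta v+\zeta)=\int_\R\mathrm{Ent}\big(\chi(o-\ip\theta v)^2\big)\,do\le2s^2\int(\chi')^2\le5s^2 .
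\]
This proves the claim for $s\le1$. For $s>1$, write the information as the difference of differential entropies $h(W+\zeta)-h(\zeta)$. We have $h(\zeta)\ge0$ because $\chi^2\le1$. The Gaussian maximizes entropy at a given variance, so the information is at most $\frac12\log(2\pi e(s^2+1))\le2s\le5s^r$.

\paragraph{Part (b).} The information equals the entropy of $Q$. Let $\nu=\E|Q|$. Among laws on the nonnegative integers with mean $\nu$, the geometric law has the largest entropy. So the entropy of $|Q|$ is at most $\log(1+\nu)+\nu\log(1+1/\nu)\le\nu+\sqrt\nu$. The sign adds at most $\Pr(Q\ne0)\log2\le\nu$.

Now $Q=0$ if $|W|<\frac12$, and $|Q|\le2|W|$ otherwise. Hence $|Q|\le|2W|^{r}$ and $|Q|\le|2W|^{2r}$. The moment bounds give $\nu\le C_rs^r$ and $\sqrt\nu\le C_rs^r$, after enlarging $C_r$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:explore}}

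The choice of parameters gives
\[
m\gamma^p=3^pT\eps^q,\qquad mH\le m^{1+p/2}H^p=T\eps^{p+q}\le T\eps^q .
\]
So $\gamma\le3T$ and $t_0\le2T\eps^q<T$. In any round, different impulses act through different lags. By \eqref{eq:tail}, the impulses that are more than $H$ rounds old contribute at most $\gamma/(3T^2)\le1/T$ to the output. This proves condition (iii).

For $1\le k\le H$ it also gives $\|y_{s_i+k}-\gamma G_ke_i\|\le1+1/T\le2$, and hence $\|Y_k-G_k\|_F\le2\sqrt m/\gamma$. Clipping singular values is the Frobenius projection onto an operator-norm ball, and this ball contains $G_k$. So (i) holds and $\|\hat G_k-G_k\|\le2\sqrt m/\gamma$. The tail \eqref{eq:tail} is at most $1/\gamma$. Therefore $\|G-\hat G\|_1\le(2H\sqrt m+1)/\gamma\le\eps$, which is (ii).

Finally, $c_t(0)=0$ implies $c_t(z)\le L(1+\|z\|)^p$. By Young's inequality in $\ell_p$,
\[
\sum_{t\le t_0}c_t(y_t,u_t)\le C\Big(t_0+(1+\|G\|_1^p)\sum_{t\le t_0}\|u_t\|^p\Big)\le C(t_0+m\gamma^p)\le CT\eps^q .
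\]
\qed

\subsection{Proof of Proposition~\ref{prop:exploit}}

Let $\Delta=G-\hat G$. Recall that $u^\circ$ is the input signal with its first $t_0$ entries set to zero. Define $n'_t=0$ for $t\le t_0$ and $n'_t=y_t-(Gu^\circ)_t$ for $t>t_0$. By (iii) and the definition of $\hat n$,
\begin{equation}\label{eq:nprime}
\|n'_t\|\le2,\qquad\|n'-n\|_1\le t_0+1,\qquad\hat n=n'+\Delta u^\circ .
\end{equation}

\paragraph{Step 1: Boundedness.} If $\|\hat n_s\|\le3$ for all $s\le t$, then $\|\psi_s\|\le3/\sqrt{1-\rho}$ and $\|u^\circ_s\|\le U$ for all $s\le t$. Hence $\|\hat n_{t+1}\|\le2+\eps U\le3$. By induction these bounds hold in every round, and the stopping rule is never triggered.

\paragraph{Step 2: A corrected comparator.} The weighted norm $\|F\|_{(\lambda)}=\sum_k\lambda^{-k}\|F_k\|$ is submultiplicative and dominates $\|F\|_1$. It is at most $S$ for each of $M$, $G$ and $\hat G$. So the filter
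\[
\tilde M=M-M\Delta M
\]
has $\|\tilde M\|_{(\lambda)}\le S+2S^3=D$, and $X=[\lambda^{-k}\tilde M_k]_{k=0}^H$ lies in $\cX$. Put $v_t=X\psi_t$ for $t>t_0$ and $v_t=0$ for $t\le t_0$. Then $\|v_t\|\le U$ and $\|v-\tilde M\hat n\|_1\le3D\lambda^HT\le C$.

We pass from the played trajectory $z=(y,u)$ to the comparator's trajectory $z^M=(y^M,u^M)$ through two others:
\[
\hat z=(\hat n+\hat Gv,\ v),\qquad z'=(n'+Gu',\ u'),\quad\text{where }u'=Mn' .
\]
Both vanish for $t\le t_0$. The points $\hat z_t$, $z'_t$ and $z^M_t$ lie in the ball of radius $Z$ for all $t$. So does $z_t=((\hat n+\hat Gu^\circ)_t,u^\circ_t)$ for $t>t_0$. The costs are $L_Z$-Lipschitz on this ball.

By \eqref{eq:nprime}, $\|z'-z^M\|_1\le(1+S+S^2)(t_0+1)$. Expanding the product gives
\[
\tilde M\hat n-u'=M\Delta(u^\circ-u')-M\Delta M\Delta u^\circ .
\]
Therefore
\[
\|v-u'\|_1\le S\eps\big(\|u^\circ-v\|_1+\|v-u'\|_1\big)+S^2U\eps^2T+C .
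\]
Since $S\eps\le\frac12$, this yields $\|v-u'\|_1\le C(\eps\|u^\circ-v\|_1+\eps^2T+1)$. The output component of $\hat z-z'$ is $\Delta(u^\circ-v)+G(v-u')$, so $\|\hat z-z'\|_1$ obeys a bound of the same form. Using $c_t(0)=0$, we conclude that
\begin{equation}\label{eq:model}
\sum_{t>t_0}c_t(\hat z_t)-\sum_{t=1}^Tc_t(z^M_t)\le C\big(t_0+\eps^2T+\eps\|u^\circ-v\|_1\big).
\end{equation}

\paragraph{Step 3: Linearization.} Set $g^y_t=0$ for $t>T$, so that $g_t$ and $\nabla_t$ are defined for all $t_0<t\le T$. Then $\|g_t\|\le\Gamma$ and $\|\nabla_t\|\le C$. The function $c_t(y,u)-\frac\mu2\|u\|^2$ is convex on the ball of radius $Z$, so for $t>t_0$
\[
c_t(z_t)-c_t(\hat z_t)\le\ip{g^y_t}{(\hat G(u^\circ-v))_t}+\ip{g^u_t}{u_t-v_t}-\frac\mu2\|u_t-v_t\|^2 .
\]
Let $X_t$ be the matrix used in round $t$, and put $\omega_t=\ip{g_t}{u_t-v_t}=\ip{\nabla_t}{X_t-X}$. We sum over $t$ and collect the coefficient of each $u_t-v_t$, which is $g_t$. Since $\frac\beta2\omega_t^2\le\frac\mu4\|u_t-v_t\|^2$, we obtain
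\begin{equation}\label{eq:lin}
\sum_{t>t_0}\big(c_t(z_t)-c_t(\hat z_t)\big)\le\sum_{t>t_0}\Big(\omega_t-\frac\beta2\omega_t^2\Big)-\frac\mu4\sum_{t>t_0}\|u_t-v_t\|^2 .
\end{equation}

\paragraph{Step 4: Online learning.} This is the standard argument of \cite{HAK}. Fix one of the $H+1$ learners and a round $t$ in which it plays. It processes $\nabla_t$ before it plays again; its last update is needed only for the analysis. Let $V^-$ and $V_t=V^-+\beta\nabla_t\nabla_t^\top$ be its matrices before and after this update, and let $X^+$ be its new iterate. Projection is nonexpansive, so
\[
\|X^+-X\|_{V_t}^2\le\|X_t-X\|_{V^-}^2+\beta\omega_t^2-2\omega_t+\nabla_t^\top V_t^{-1}\nabla_t .
\]
We telescope, sum over the learners, and use $\|X\|_F^2\le mD^2$:
\[
\sum_{t>t_0}\Big(\omega_t-\frac\beta2\omega_t^2\Big)\le\frac{(H+1)\,a\,mD^2}2+\frac12\sum_{t>t_0}\nabla_t^\top V_t^{-1}\nabla_t .
\]
For $q=1$ we have $V_t=aI$, and the right side is at most $C(amH+T/a)\le C\cE_1$. For $q=2$ we have
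\[
\beta\nabla_t^\top V_t^{-1}\nabla_t=1-\frac{\det V^-}{\det V_t}\le\log\frac{\det V_t}{\det V^-}.
\]
Each learner therefore contributes at most $\beta^{-1}md(H+1)\log(1+CT)$ to the last sum, and the right side is at most $C\cE_2$.

\paragraph{Step 5: Combining.} Adding \eqref{eq:model} and \eqref{eq:lin}, the quantity in the proposition is at most
\[
C(t_0+\eps^2T+\cE_q)+\sum_{t>t_0}\Big(C\eps\|u_t-v_t\|-\frac\mu4\|u_t-v_t\|^2\Big).
\]
Each summand is at most $2CU\eps$ if $q=1$, and at most $C^2\eps^2/\mu$ if $q=2$. \qed

\subsection{Proof of Theorem~\ref{thm:repulse}}

With the parameters of Section~\ref{sec:repulse}, $T\min\{1,\eps\}^q\le CR_{2,q}\log^2T$. If $\eps>1/(3U)$, the zero input has regret at most $CT$, which suffices. Otherwise $\eps\le1/27$ and
\[
t_0\le27m^2H^3\eps^{-2}\log T=27T\eps^q\le T .
\]
The exploratory inputs have norm at most $1$, so the first phase costs at most $Ct_0$. Condition (i) holds by construction, and (iii) follows from \eqref{eq:tail}.

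Condition on the adversary's choices, which are independent of the signs. By \eqref{eq:tail}, the $i$th column of $Y_k-G_k$ is within $T^{-2}$ of $N^{-1}\sum_j\sigma_{ij}n_{s_{ij}+k}$. For $N$ fixed vectors of norm at most $1$ in a Hilbert space, their randomly signed sum has norm at least $x$ with probability at most $2e^{-x^2/(2N)}$ \cite[Theorem 3.5]{Pin}. Take $x=\sqrt{6N\log T}$ and a union bound over the $mH\le T$ columns. With probability at least $1-2T^{-2}$,
\[
\|G-\hat G\|_1\le H\sqrt m\Big(\sqrt{\frac{6\log T}N}+T^{-2}\Big)+T^{-2}\le5H\sqrt{\frac{m\log T}N}\le\eps ,
\]
where we used $N\le T$. On this event Proposition~\ref{prop:exploit} gives $\Reg\le C(T\eps^q+\cE_q)$. For $q=1$ we have $\eps^2\ge\eps^3\ge mH\log T/T$, so $\cE_1\le CT\eps$.

Off this event, the stopping rule keeps every input below $U$ in norm, so the regret is at most $CT$. This adds at most a constant to the expectation. \qed

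\end{document}
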